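\documentclass[aps,pre,onecolumn,showkeys]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Fastest linear rejection of selected harmonics for plants with known poles,\\ uncertain input matrices and uncertain delay}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A multivariable plant is disturbed by a periodic signal of known period. Finitely many Fourier harmonics must be removed from its output, and all the others must be kept. The control acts after an unknown constant delay of at most $h$. The state and output matrices are known and observable, with no pole at a harmonic frequency. The input and feedthrough matrices are only known to lie in a compact set, which may have any shape and dimension. We find the exact supremum of the exponential convergence rates that a linear controller, of any order and any time dependence, can guarantee uniformly over such a family. It is determined by the values of Siciak's extremal function of the uncertainty set at the \emph{complex} plants that cannot be controlled. Periodic controllers of finite order approach it. The optimal rate is the same as if the delay were known to equal $h$, and a set of harmonics can be rejected as fast as its most difficult member. For unstable plants, the formula gives a necessary and sufficient condition for robust non-invasive exponential stabilization by linear feedback. We evaluate it for a scalar gain, for interval plants and for convex uncertainty sets. Overshoot and noise amplification are not optimized.
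\end{abstract}

\keywords{Harmonic rejection, Uncertain delay, Robust stabilization, Linear periodic control, Siciak extremal function}

\maketitle

\section{\label{sec:intro}Introduction}

Rotating machinery produces periodic disturbances, and often only a few of their harmonics are unwanted. Helicopter vibration control is a classical example~\cite{Friedmann}. A more recent one is rotational scanning atomic force microscopy~\cite{Ulcinas}, where the first harmonic comes from the tilt of the sample and the other harmonics carry the image. For this instrument, Novi\v{c}enko and Vaitekonis~\cite{NV} designed a linear controller that removes the first harmonic alone, although the delay and the sensitivity of the actuator are unknown. They found numerically that it tolerates delays up to about $0.15$ of the period $T$. They asked how to treat longer delays and several harmonics, and they expected each additional harmonic to make the loop less stable. Behind these questions lies a general one: how well can linear feedback perform this task at all?

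Linear time-invariant (LTI) solutions rest on the internal model principle~\cite{Francis}, which puts the poles $\pm2\pi\ii k/T$ into the loop to reject the $k$th harmonic. By a bound of Middleton and Miller~\cite{MM}, these poles limit the delay margin to $T/k$. Robust LTI design is solved exactly for one uncertain gain~\cite{KT}, and it reduces to an infinite-dimensional convex problem for rank-one parametric uncertainty~\cite{RM}. For simultaneous uncertainty in gain, phase and delay, analytic interpolation gives sufficient conditions~\cite{RKL}.

Adaptive methods estimate the frequency response of the plant~\cite{Pigg,Kamaldar}, or the frequencies of the disturbance when the plant is known~\cite{LiWeiss}. The resulting closed loops are nonlinear.

Linear periodic controllers lie between these two families. They can improve gain margins~\cite{KPT} and provide any prescribed delay margin~\cite{MD}. Luo and Miller~\cite{Luo} and Miller~\cite{Miller} showed that such a controller can multiply a stored number by an unknown plant parameter, by sending the number through the plant. Without delay, these experiments take arbitrarily little time. With delay they do not, and Gaudette and Miller~\cite{GM} used a mildly nonlinear periodic controller to obtain arbitrary gain and delay margins together. To our knowledge, the exact limit of linear feedback for a delayed plant with several uncertain parameters has not been found, even for a known delay.

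A related problem arises in non-linear dynamics, where an unknown unstable periodic orbit is stabilized by a force that vanishes on the orbit~\cite{Pyragas}. Loop latency restricts this non-invasive control as well~\cite{Just}. For a periodically forced linear plant, it is the special case of our problem in which no harmonic is selected.

In this work we determine the limit for plants whose state and output matrices are known and whose input and feedthrough matrices range over an arbitrary compact set. Under the assumptions of Section~\ref{sec:prob}, the contributions are the following.
\begin{itemize}
\item The supremum of the uniform convergence rates of all causal linear controllers is given by an exact formula.
\item Periodic controllers of finite order approach this supremum without knowing the delay. Knowing that the delay equals its upper bound would not raise it.
\item The harmonics and the poles of the plant enter only through a minimum, so they do not compete with each other. For convex uncertainty sets, the minimum is determined by inscribed ellipses.
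\end{itemize}

Several ingredients are borrowed. Multiplication by probing comes from Refs.~\cite{Luo,Miller}. Cancelling an unknown phase by a second, time-reversed pass is familiar in learning control~\cite{Ye}. Planar Green functions govern the rates of matrix iterations~\cite{DTT}, and polynomials in a variable and its conjugate have also been used in matrix computations~\cite{Huhtanen}. Our approximation lemma is a relative of Siciak's multivariable Bernstein--Walsh theorem~\cite{Siciak}. Two further steps make the answer exact. First, arbitrarily many multiplications can be carried out during one dead time. Second, polynomial approximation forces us to consider complex values of the uncertain matrices, but only real values of the uncertain delay.

Section~\ref{sec:prob} describes the model and states the theorem. Section~\ref{sec:design} constructs the controller, first in the simplest case and then in general. Section~\ref{sec:bound} proves that no linear controller is faster. Section~\ref{sec:examples} evaluates the optimal rate, and Section~\ref{sec:conc} concludes. The approximation lemma is proved in the Appendix.

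\section{\label{sec:prob}Problem formulation}

We consider the plant
\begin{subequations}\label{plant}
\begin{align}
\dot x(t)&=Ax(t)+Bu(t-\tau),\\
y(t)&=Cx(t)+Du(t-\tau)+f(t),
\end{align}
\end{subequations}
with $x\in\mathbb R^\nu$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $u(t)=0$ for $t<0$. Only $y$ is measured. The disturbance $f$ is an unknown continuous function of known period $T=2\pi/\omega$. Its Fourier coefficients are denoted by $f_k$, and we write $\lambda_k=\ii k\omega$. We assume the following.
\begin{enumerate}
\item[(i)] The pair $(A,C)$ is known and observable, and no eigenvalue of $A$ lies in $\ii\omega\mathbb Z$. The matrix $A$ may be unstable, and $\nu=0$ is allowed.
\item[(ii)] The parameter $\theta=(B,D)$ lies in a known nonempty compact set $K\subset\mathbb R^d$, where $d=(\nu+p)m$.
\item[(iii)] The delay $\tau$ is constant and lies in $[0,h]$, where $h>0$ is known.
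\end{enumerate}
Put $\Omega=K\times[0,h]$ and $P_\theta(s)=C(s-A)^{-1}B+D$. A periodic force in the state equation can be absorbed into $f$ by subtracting its periodic response from $x$. The model analyzed in Ref.~\cite{NV}, with transfer function $\e^{-\tau s}/\gamma$, is the case $\nu=0$, $D=1/\gamma$.

Let $S=-S\subset\mathbb Z$ be the finite set of harmonics to be rejected. A \emph{linear controller} is any causal real-linear map $y\mapsto u$ between locally bounded measurable functions on $[0,\infty)$. We say that it \emph{has rate} $\sigma>0$ if the following holds for all $(\theta,\tau)\in\Omega$, $x(0)$ and $f$. The closed loop has a unique solution, and
\begin{equation}
|x(t)-x_\infty(t)|+|u(t)-u_\infty(t)|\le c\,\e^{-\sigma t}\bigl(|x(0)|+\max|f|\bigr).
\label{rate}
\end{equation}
Here $(x_\infty,u_\infty,y_\infty)$ is a $T$-periodic solution of~\eqref{plant} in which $u_\infty$ contains only harmonics from $S$ and $y_\infty$ contains none of them. The constant $c$ must not depend on $\theta$, $\tau$, $x(0)$ or $f$. It follows that $y_\infty$ equals
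\begin{equation}
f^\perp(t)=f(t)-\sum_{k\in S}f_k\e^{\lambda_kt},
\end{equation}
so all the other harmonics are preserved exactly. For $S=\varnothing$ we have $u_\infty=0$, which is non-invasive stabilization.

The modes that the controller has to handle form the set
\begin{equation}
\Lambda=\operatorname{spec}A\cup\{\lambda_k:k\in S\},
\end{equation}
which we assume to be nonempty. To each mode we attach a matrix that is linear in $\theta$:
\begin{equation}
G_\lambda(\theta)=
\begin{cases}
P_\theta(\lambda), & \lambda=\lambda_k,\ k\in S,\\
W_\lambda B, & \lambda\in\operatorname{spec}A.
\end{cases}
\end{equation}
The rows of $W_\lambda$ form a basis of the left eigenvectors of $A$ for $\lambda$. If the rows of $G_\lambda(\theta)$ are linearly dependent, some component of the mode $\lambda$ is out of reach of the control. The matrices $G_\lambda(z)$ also make sense for complex parameters $z\in\mathbb C^d$.

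The remoteness of a complex plant from $K$ is measured by Siciak's extremal function $V_K$, also called the pluricomplex Green function~\cite{Siciak,Klimek}. By definition, $V_K(z)$ is the least $v\ge0$ such that
\begin{equation}
|F(z)|\le \e^{v\deg F}\,\|F\|_K
\label{BW}
\end{equation}
for all complex polynomials $F$ in $d$ variables, and $V_K(z)=\infty$ if there is no such $v$. Here $\|\cdot\|_K$ is the supremum norm on $K$. We define
\begin{equation}
\rho_\lambda=\inf\bigl\{V_K(z):\ z\in\mathbb C^d,\ \text{the rows of }G_\lambda(z)\text{ are linearly dependent}\bigr\}\in[0,\infty].
\label{rho}
\end{equation}

\begin{theorem}
Assume \textup{(i)--(iii)}, and let
\begin{equation}
\sigma^*=\min_{\lambda\in\Lambda}\Bigl(\frac{\rho_\lambda}{h}-\re\lambda\Bigr).
\label{main}
\end{equation}
\begin{enumerate}
\item[(a)] For every $\sigma$ with $0<\sigma<\sigma^*$, there is a linear periodic controller of finite order that has rate $\sigma$.
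\item[(b)] If a linear controller has rate $\sigma>0$, then $\sigma\le\sigma^*$. This remains true if the controller is only required to work for $\tau=h$.
\end{enumerate}
In particular, some linear controller has a positive rate if and only if $\rho_\lambda>h\re\lambda$ for every $\lambda\in\Lambda$.
\end{theorem}

Finite order means that the controller stores finitely many numbers. It obtains them by integrating $y$ against fixed kernels and forming linear combinations, and it uses them as amplitudes of fixed waveforms.

\section{\label{sec:design}Design of the controller}

The control consists of sinusoids and short pulses:
\begin{equation}
u(t)=\sum_{k\in S}a_k\e^{\lambda_kt}+\psi(t),\qquad a_{-k}=\bar a_k .
\label{control}
\end{equation}
The controller works in cycles. The amplitudes $a_k$ start at zero and change once per cycle. The pulses $\psi$ are proportional to the current error, so they disappear together with it.

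\subsection{\label{subsec:simple}One harmonic and one uncertain gain}

Take $y(t)=gu(t-\tau)+f(t)$ with $1\le|g|\le\kappa$ and $S=\{\pm1\}$. The controller records one period of $y$ and computes its first Fourier coefficient
\[
\eta=f_1+g\e^{-\ii\omega\tau}a_1 .
\]
For one period it then applies $\psi=\bar\eta\,\e^{\ii\omega t}+\eta\,\e^{-\ii\omega t}$. During a time $T+h$ from the start of this pulse, it subtracts the recorded periodic signal from $y$ and integrates the difference against $\e^{-\ii\omega t}/T$. The result is $b=g\e^{-\ii\omega\tau}\bar\eta$. Finally, it replaces $a_1$ by $a_1-2\bar b/(1+\kappa^2)$ and waits for at least $h$. The new error is
\begin{equation}
\eta^+=\Bigl(1-\frac{2g^2}{1+\kappa^2}\Bigr)\eta,
\qquad\text{so}\qquad
|\eta^+|\le\frac{\kappa^2-1}{\kappa^2+1}\,|\eta| .
\end{equation}
The conjugation between the two passes through the plant cancels the delay. This linear controller therefore converges for all $\tau\le h$, however large $h/T$ is.

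In effect, one probe has evaluated a first-degree polynomial approximation of the inverse plant. To reach the optimal rate we use many probes per cycle and polynomials of high degree.

\subsection{\label{subsec:probe}Probing a general plant}

Fix $\varepsilon>0$ and an integer $n$. A cycle begins with a quiet interval of length $T+\varepsilon$. It is followed by $n$ probing slots and one correction slot, each of length $h+\varepsilon$. Pulses are applied only during the first $\varepsilon$ units of a slot, so they reach the plant before the slot ends. We pad the cycle until its length $L$ is a multiple of $T$. Thus
\begin{equation}
L=n(h+\varepsilon)+O(1)\qquad(n\to\infty).
\label{length}
\end{equation}
Time is now counted from the start of the current cycle.

In the quiet interval the solution has the form
\begin{subequations}\label{quiet}
\begin{align}
x(t)&=\e^{At}\xi+\sum_{k\in S}(\lambda_k-A)^{-1}Ba_k\e^{\lambda_k(t-\tau)},\\
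y(t)&=C\e^{At}\xi+\sum_{k\in S}\eta_k\e^{\lambda_kt}+f^\perp(t),\label{quiety}
\end{align}
\end{subequations}
where
\begin{equation}
\eta_k=f_k+H_ka_k,\qquad H_k=\e^{-\lambda_k\tau}P_\theta(\lambda_k).
\end{equation}
The pair $(\eta,\xi)$ is the error to be removed. For $0\le t\le\varepsilon$,
\[
y(t+T)-y(t)=C\e^{At}(\e^{AT}-I)\xi .
\]
By assumption (i), integration of this signal against a fixed kernel gives $\xi$. Subtracting $C\e^{At}\xi$ from $y$ then gives the periodic part of~\eqref{quiety}, and hence $\eta$. The controller can therefore extrapolate~\eqref{quiety} through the probing slots and isolate the response to each probe. We shall need only finitely many integrals of the extrapolated signal, and each of them is a fixed integral of $y$ over the quiet interval.

Let $\partial=\dd/\dd t$, $q(s)=\det(s-A)$ and $N_\theta(s)=q(s)P_\theta(s)$, with $q=1$ if $\nu=0$. The matrix polynomial $N_\theta$ has degree at most $\nu$. The map $\theta\mapsto N_\theta$ is linear, and observability makes it injective. We use probes of the form $\psi=q(\partial)\varphi$, where $\varphi$ is a smooth pulse. Such a probe adds $\operatorname{adj}(\partial-A)B\varphi(t-\tau)$ to the state, so it leaves no trace after its slot. It adds $\delta y(t)=N_\theta(\partial)\varphi(t-\tau)$ to the output. Consequently, for every $\zeta\in\mathbb C$,
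\begin{equation}
\int_{\rm slot}\e^{-\zeta t}\delta y(t)\,\dd t=\e^{-\zeta\tau}N_\theta(\zeta)\,\hat\varphi(\zeta),
\qquad \hat\varphi(\zeta)=\int\e^{-\zeta t}\varphi(t)\,\dd t .
\label{probe}
\end{equation}

For a complex-valued function $\phi\in C^\infty(\mathbb R)$, define
\begin{equation}
M_\phi(\theta,\tau)=\bigl[N_\theta(-\partial)\phi\bigr](\tau).
\label{reading}
\end{equation}
For $\phi(t)=\e^{-\zeta t}$ this is the matrix that multiplies $\hat\varphi(\zeta)$ in~\eqref{probe}. We call any finite linear combination of entries of such matrices a \emph{reading}. Readings are linear in $\theta$, so they are also defined for complex parameters. Let $\mathcal P_n$ be the space of polynomials of degree at most $n$ in readings.

\begin{lemma}\label{lem:multiplex}
Let $F_1,\dots,F_J\in\mathcal P_n$ and $\delta>0$. There are functions $\tilde F_j$ with $\|\tilde F_j-F_j\|_\Omega\le\delta$ and a linear probing procedure with the following property. From any stored complex numbers $b_1,\dots,b_J$, the procedure produces all the products $\tilde F_j(\theta,\tau)b_j$ in $n$ slots, for every $(\theta,\tau)\in\Omega$.
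\end{lemma}

\begin{proof}
Let $Z\subset\mathbb C$ be a finite set that is disjoint from its complex conjugate. The real and imaginary parts of the functions $\e^{-\zeta t}$, $\zeta\in Z$, are linearly independent on every interval. Hence a real smooth pulse of duration $\varepsilon$ can be given arbitrary values $\hat\varphi(\zeta)\in\mathbb C^m$ on $Z$, and it can be chosen to depend real-linearly on these values. Let each $\hat\varphi(\zeta)$ be a stored number times a coordinate vector. By~\eqref{probe}, in a single slot each of these numbers is multiplied by a chosen entry of its own matrix $\e^{-\zeta\tau}N_\theta(\zeta)$.

Linear combinations of exponentials are dense in $C^\nu[0,h]$, because their closure contains the polynomials. Each $F_j$ is therefore uniformly close on $\Omega$ to a finite linear combination of monomials, each a product of at most $n$ entries of matrices $\e^{-\zeta\tau}N_\theta(\zeta)$. Perturb the point $\zeta$ in every factor of every monomial, so that all the points become distinct and form a set disjoint from its conjugate. This changes the sums arbitrarily little on $\Omega$. Call the results $\tilde F_j$. Give each monomial of $\tilde F_j$ a register with initial value $b_j$, and multiply it by the $l$th factor of the monomial in the $l$th slot. After $n$ slots, form the linear combinations.
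\end{proof}

Thus the time needed to evaluate a polynomial depends on its degree and not on the number of its terms.

\subsection{\label{subsec:correct}Correction and convergence}

At the start of the correction slot, the controller adds $\Delta a_k$ to $a_k$. It also applies a pulse $\psi=\sum_{l=0}^{\nu-1}\varphi_l(t)v_l$ with $v_l\in\mathbb R^m$. The fixed real scalar pulses $\varphi_l$ are chosen so that $\int\e^{-At}\varphi_l(t)\,\dd t=A^l$. This is possible because, on any interval, the matrices $\e^{-At}$ span the real polynomials in $A$. The next cycle starts in the form~\eqref{quiet}, with errors
\begin{subequations}\label{cycle}
\begin{align}
\eta_k^+&=\eta_k+H_k\Delta a_k,\\
\xi^+&=\e^{AL}(\xi+\Gamma v)+X\Delta a .
\end{align}
\end{subequations}
Here $v$ stacks the vectors $v_l$,
\begin{equation}
\Gamma=\bigl[\tilde B,\ A\tilde B,\ \dots,\ A^{\nu-1}\tilde B\bigr],\qquad \tilde B=\e^{-A\tau}B,
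\end{equation}
and $X\Delta a$ is the transient caused by the change of amplitudes. For fixed $n$, the matrix $X$ is bounded on $\Omega$.

The entries of $H_k$ are readings, since $q(\lambda_k)\neq0$. So are the entries of $\Gamma$. Indeed, integration around the spectrum of $A$ gives
\[
CA^l\tilde B=M_\phi\qquad\text{for}\qquad
\phi(t)=\frac1{2\pi\ii}\oint\frac{\zeta^l\e^{-\zeta t}}{q(\zeta)}\,\dd\zeta ,
\]
and observability expresses $\tilde B$ linearly through these matrices. We can therefore invert $H_k$ and the spectral blocks of $\Gamma$ by the following lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:invert}
Let $r>0$, and let $H$ be a matrix of readings. Suppose that the rows of $H(z,\tau)$ are linearly independent whenever $z\in\mathbb C^d$, $V_K(z)\le r$ and $\tau\in[0,h]$. Then there are matrices $R_n$ with entries in $\mathcal P_n$ such that
\begin{equation}
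\|I-HR_n\|_\Omega=O(\e^{-rn}).
\label{approx}
\end{equation}
\end{lemma}

For $r\le0$, the estimate~\eqref{approx} holds trivially with $R_n=0$.

\begin{proof}[Proof of part (a)]
Choose $\sigma_1\in(\sigma,\sigma^*)$. Then choose $\varepsilon$ so small that
\begin{equation}
r_\lambda:=(h+\varepsilon)(\sigma_1+\re\lambda)<\rho_\lambda\qquad\text{for all }\lambda\in\Lambda .
\label{rlambda}
\end{equation}

For $k\in S$ with $k\ge0$, the definition of $\rho_{\lambda_k}$ allows us to apply Lemma~\ref{lem:invert} to $H_k$ with $r=r_{\lambda_k}$. Call the resulting matrices $R_{k,n}$, and consider the update
\begin{equation}
\Delta a_k=-R_{k,n}\eta_k .
\label{updatea}
\end{equation}
For $k=0$ we take the real part, which does not increase the error because $H_0$ and $\eta_0$ are real. For negative $k$ we take conjugates. By~\eqref{length} and~\eqref{rlambda},
\begin{equation}
|\eta^+|=O(\e^{-\sigma_1L})\,|\eta| .
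\label{esteta}
\end{equation}

For $\lambda\in\operatorname{spec}A$, write the spectral projector as $U_\lambda Y_\lambda$ with $Y_\lambda U_\lambda=I$. Suppose that the rows of $Y_\lambda\Gamma(z,\tau)$ are dependent. The vectors in the row space of $Y_\lambda$ that annihilate $\Gamma(z,\tau)$ then form a nonzero $A$-invariant subspace, by the Cayley--Hamilton theorem. This subspace contains a left eigenvector $w$ for $\lambda$. Since $0=w\tilde B=\e^{-\lambda\tau}wB$ at $z$, we get $V_K(z)\ge\rho_\lambda$. Hence~\eqref{approx} holds for $H=Y_\lambda\Gamma$ and $r=r_\lambda$, with some matrices $R_{\lambda,n}$.

The spectral projector is a polynomial in $A$. By the Cayley--Hamilton theorem again, there is a constant matrix $E_\lambda$ with $\Gamma E_\lambda=U_\lambda Y_\lambda\Gamma$. Consider the update
\begin{equation}
v=-\re\sum_{\lambda\in\operatorname{spec}A}E_\lambda R_{\lambda,n}Y_\lambda\xi .
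\label{updatev}
\end{equation}
Since $\xi$ and $\Gamma$ are real on $\Omega$,
\[
\xi+\Gamma v=\re\sum_{\lambda\in\operatorname{spec}A} U_\lambda\bigl(I-Y_\lambda\Gamma R_{\lambda,n}\bigr)Y_\lambda\xi .
\]
We have $\|\e^{AL}U_\lambda\|=O(L^\nu\e^{L\re\lambda})$. Together with~\eqref{length} and~\eqref{rlambda}, this gives
\begin{equation}
|\e^{AL}(\xi+\Gamma v)|=O(L^\nu\e^{-\sigma_1L})\,|\xi| .
\label{estxi}
\end{equation}

Both~\eqref{esteta} and~\eqref{estxi} are uniform on $\Omega$. Fix $n$ so large that the factors in them are at most $\frac14\e^{-\sigma L}$. The controller evaluates~\eqref{updatea} and~\eqref{updatev} by Lemma~\ref{lem:multiplex}. If $\delta$ is small enough, the implemented cycle satisfies
\[
|\eta^+|\le\tfrac12\e^{-\sigma L}|\eta|,\qquad
|\xi^+|\le\tfrac12\e^{-\sigma L}|\xi|+c_1|\eta|
\]
on $\Omega$, for some $c_1>0$. With $\mu=\e^{-\sigma L}/(4c_1)$ we obtain
\begin{equation}
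|\eta^+|+\mu|\xi^+|\le\tfrac34\e^{-\sigma L}\bigl(|\eta|+\mu|\xi|\bigr).
\label{contraction}
\end{equation}

In the first cycle, $\xi=x(0)$ and $\eta_k=f_k$. In the $j$th cycle, the errors, the pulses and the increments $\Delta a_k$ are therefore bounded by a fixed multiple of $\e^{-\sigma jL}(|x(0)|+\max|f|)$. Since $\sigma>0$, the amplitudes converge at the same rate to limits $a_k^\infty$, and $f_k+H_ka_k^\infty=0$. Let $u_\infty=\sum_{k\in S} a_k^\infty\e^{\lambda_kt}$, and let $x_\infty$ be its periodic response. Within a cycle, the state differs from~\eqref{quiet} only by the responses to the pulses and increments of that cycle. This proves~\eqref{rate}.
\end{proof}

The contraction~\eqref{contraction} also gives some robustness. Bounded measurement noise adds a bounded term to its right-hand side, so $y-f^\perp$ stays bounded. Moreover, the controller does not respond to $f^\perp$, whatever the plant is, and the cycle map depends continuously on the true pair $(A,C)$, uniformly on $\Omega$. The same controller therefore keeps the rate $\sigma$ under sufficiently small errors in $(A,C)$.

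\section{\label{sec:bound}The bound for an arbitrary linear controller}

Behind a dead time $h$, no linear controller can raise the degree of the response in $\theta$ by more than one per time $h$. This observation gives the converse.

\begin{proof}[Proof of part (b)]
Fix $\tau=h$, and let $\mathcal C$ be the controller. For given $x(0)$ and $f$, write the plant as $y=y^0+\mathcal L_\theta u$, where $y^0=C\e^{At}x(0)+f$. The operator $\mathcal L_\theta$ is linear in $\theta$ and delays its input by $h$. The unique closed-loop input is
\begin{equation}
u=\sum_{j\ge0}(\mathcal C\mathcal L_\theta)^j\,\mathcal Cy^0 .
\end{equation}
The $j$th term is a homogeneous polynomial of degree $j$ in $\theta$, and by causality it vanishes on $[0,jh)$. Hence $u$ and $x$ on $[0,t]$ are polynomials in $\theta$ of degree at most $t/h+1$.

Let $\lambda\in\Lambda$, and let $z$ be a complex parameter with $V_K(z)<\infty$ at which the rows of $G_\lambda$ are dependent. We construct polynomials $F_t$ such that
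\begin{equation}
\deg F_t\le t/h+O(1),\qquad \|F_t\|_K=O(\e^{-\sigma t}),\qquad |F_t(z)|=c_0\,\e^{t\re\lambda},
\label{witness}
\end{equation}
with $c_0>0$.

Suppose first that $\lambda=\lambda_k$ with $k\in S$. Take a row vector $w\ne0$ with $wP_z(\lambda)=0$, a real disturbance with $wf_k\neq0$, and $x(0)=0$. Put
\[
F_t(\theta)=wf_k+\e^{-\lambda h}\,wP_\theta(\lambda)\,\frac1T\int_t^{t+T}\e^{-\lambda s}u(s)\,\dd s .
\]
For $\theta\in K$, replacing $u$ by $u_\infty$ turns this expression into $w$ times the $k$th Fourier coefficient of $y_\infty$, which is zero. Thus~\eqref{rate} gives $\|F_t\|_K=O(\e^{-\sigma t})$. Also $F_t(z)=wf_k$, so~\eqref{witness} holds.

Suppose next that $\lambda\in\operatorname{spec}A$. Take a left eigenvector $w$ for $\lambda$ with $wB=0$ at $z$, a real $x(0)$ with $wx(0)\ne0$, and $f=0$. Put $F_t(\theta)=w[x(t+T)-x(t)]$. Since $x_\infty$ is periodic, $\|F_t\|_K=O(\e^{-\sigma t})$. The polynomial identity
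\[
wx(t)=\e^{\lambda t}wx(0)+wB\int_0^t\e^{\lambda(t-s)}u(s-h)\,\dd s
\]
gives $F_t(z)=\e^{\lambda t}(\e^{\lambda T}-1)wx(0)$. This is nonzero by assumption (i), so~\eqref{witness} holds again.

Now insert $F_t$ into~\eqref{BW} and let $t\to\infty$. We obtain $\re\lambda\le V_K(z)/h-\sigma$. Taking the infimum over $z$ and the minimum over $\lambda$ gives $\sigma\le\sigma^*$.
\end{proof}

\section{\label{sec:examples}The optimal rate for particular uncertainty sets}

We use three standard facts~\cite{Klimek}. First, if $K$ lies in an affine subspace, then $V_K$ is infinite outside the complexification of that subspace and can be computed inside it in affine coordinates. Second, for $K=[-1,1]$ the set $\{V_K\le r\}$ is the filled ellipse $\mathcal E_r$ with real semi-axis $\cosh r$ and imaginary semi-axis $\sinh r$. Third, for a cube the set $\{V_K\le r\}$ is the product of copies of $\mathcal E_r$.

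\subsection{One uncertain gain}

Let $K=\{g\theta^0:1\le g\le\kappa\}$ with $\kappa>1$. Assume that the plant $\theta^0$ is controllable and has full row rank at the selected harmonics. On the complex line through $\theta^0$, the rows of $G_\lambda$ are dependent only at $g=0$. Therefore
\begin{equation}
\sigma^*=\frac1h\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}-\max_{\lambda\in\Lambda}\re\lambda .
\label{gain}
\end{equation}
For the plant $\e^{-\tau s}/\gamma$ of Ref.~\cite{NV}, we have $\kappa=\gamma_{\max}/\gamma_{\min}$ and the last term is zero. The optimal rate is positive for every delay bound, and it is the same for every nonempty finite set of rejected harmonics.

Suppose instead that the largest real part of a pole is $\alpha>0$. Then a positive rate exists exactly when $\kappa<\coth^2(\alpha h/2)$. In the sense of~\eqref{rate}, linear feedback thus cannot give an unstable plant arbitrary gain and delay margins at once.

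If the sign is unknown too, so that $1\le|g|\le\kappa$, we may replace a polynomial in $g$ by its even part. This keeps its value at zero and does not increase its norm. In the variable $g^2$ the set is the interval $[1,\kappa^2]$, and the degree is halved. Hence
\begin{equation}
\rho_\lambda=\frac12\ln\frac{\kappa+1}{\kappa-1}.
\label{sign}
\end{equation}

\subsection{No information about phases}

Let $K$ be arbitrary. Suppose that on $K$ the rows of $G_\lambda$ are independent and its singular values lie in $[s_0,\kappa s_0]$, with $s_0>0$ and $\kappa>1$. Then
\begin{equation}
\rho_\lambda\ge\frac12\ln\frac{\kappa+1}{\kappa-1},
\label{singular}
\end{equation}
and~\eqref{sign} shows that this bound is sharp.

To prove it, let $Q_n$ be the Chebyshev polynomial of degree $n$ for $[s_0^2,\kappa^2s_0^2]$, normalized by $Q_n(0)=1$. On this interval, $|Q_n|\le2[(\kappa-1)/(\kappa+1)]^n$. Suppose that $wG_\lambda(z)=0$ with $|w|=1$. The function
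\[
F(\theta)=w\,Q_n\bigl(G_\lambda(\theta)G_\lambda(\theta)^*\bigr)\,w^*
\]
is a polynomial of degree at most $2n$ in the real parameter $\theta$. It obeys the same bound on $K$, and its extension to $\mathbb C^d$ has $F(z)=1$. Now~\eqref{BW} gives~\eqref{singular} as $n\to\infty$.

In particular, let $A$ be stable, and let every plant in $K$ have full row rank at the selected harmonics. Then $\sigma^*>0$ for every $h$, without any condition on signs or phases.

\subsection{Interval plants}

Let $m=p=1$, so that every $G_\lambda$ is a scalar. Let
\[
K=\Bigl\{\theta^0+\sum_{j=1}^J\delta_j\theta^j:\ -1\le\delta_j\le1\Bigr\},
\]
with $\theta^1,\dots,\theta^J$ linearly independent, and put $g_j=G_\lambda(\theta^j)$. Then $\rho_\lambda$ is the least $r\ge0$ for which $0\in g_0+\sum_{j\ge1} g_j\mathcal E_r$. In terms of support functions, it is the least $r\ge0$ such that
\begin{equation}
\re(\e^{\ii\vartheta}g_0)\le\sum_{j=1}^J\sqrt{\bigl[\re(\e^{\ii\vartheta}g_j)\bigr]^2+|g_j|^2\sinh^2r}
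\qquad\text{for all real }\vartheta .
\end{equation}
If no such $r$ exists, then $\rho_\lambda=\infty$. The test involves a single angle, however many coefficients are uncertain.

For example, take $g_0>\alpha>0$, $g_1=\alpha$ and $g_2=\ii\beta$ with $\beta>0$, so that the values of $G_\lambda$ fill a rectangle. Then $\rho_\lambda$ is the solution of
\begin{equation}
\alpha\cosh\rho_\lambda+\beta\sinh\rho_\lambda=g_0 .
\end{equation}
The plant that limits the rate has $\delta_1=-\cosh\rho_\lambda$ and $\delta_2=\ii\sinh\rho_\lambda$. It is not real. It lies on the complexification of the inscribed circle $\delta_1^2+\delta_2^2=1$, which illustrates the next formula.

\subsection{Convex sets}

By an ellipse in $K$ we mean a curve $\theta(t)=\theta^0+\theta^1\cos t+\theta^2\sin t$ with real coefficients that lies in $K$ for real $t$. Segments and points are allowed. Along such a curve, a polynomial of degree $n$ becomes a trigonometric polynomial of degree at most $n$. Hence $V_K(\theta(t))\le|\im t|$ for complex $t$.

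For a convex body $K$, a theorem of Burns, Levenberg and Ma'u states the converse: every $z\in\mathbb C^d$ equals $\theta(t)$ for some ellipse in $K$ and some $t$ with $|\im t|=V_K(z)$. See Ref.~\cite{BLMR}, Sections 1 and 2, and the later proof in Ref.~\cite{Mau}. Applying it in the affine hull of $K$, we obtain for every compact convex $K$
\begin{equation}
\rho_\lambda=\inf\bigl\{|\im t|:\ \theta(\cdot)\text{ is an ellipse in }K,\ \text{the rows of }G_\lambda(\theta(t))\text{ are dependent}\bigr\}.
\end{equation}
The value $\sigma^*$ for a convex family is therefore the infimum of the values for the ellipses contained in it. If all these one-parameter subfamilies admit linear controllers of rate $\sigma_1$, then for every $\sigma\in(0,\sigma_1)$ a single linear controller of rate $\sigma$ serves the whole family.

\section{\label{sec:conc}Conclusions}

We have found the optimal uniform rate of linear selective harmonic rejection for plants with a known observable pair $(A,C)$, no poles at the harmonics, compact uncertainty in $(B,D)$ and a bounded unknown delay. Each dead time allows one more degree in a polynomial approximation of the inverse plant, and the uncontrollable complex plants determine how much this degree gains. Long delays and several harmonics, two of the extensions proposed in Ref.~\cite{NV}, are both covered. Once periodic coefficients are allowed, uncertainty about the delay costs nothing in the rate, and a finite set of harmonics is no harder than its hardest member.

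The theorem concerns the exponent in~\eqref{rate} and not the constant. Near $\sigma^*$, our construction uses short pulses and closely spaced probing frequencies, so its overshoot and noise gain may be very large. The controller of Section~\ref{subsec:simple} needs neither, but it is slower. We have not determined the best rate under a prescribed noise gain, nor whether the supremum $\sigma^*$ is attained in general. Large uncertainty in the poles and an unknown period also remain open.

\appendix

\section{\label{app:invert}Polynomial approximation of the inverse plant}

Here we prove Lemma~\ref{lem:invert}. We use two results on commutative complex Banach algebras with a unit~\cite{Gamelin}. A character is a nonzero multiplicative linear functional, and it always has norm one. By Gelfand's theorem, elements that are not all annihilated by any one character generate the unit ideal. By Shilov's idempotent theorem, if a character is isolated in the weak-$*$ topology, then some element takes the value one at this character and zero at all the others.

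\emph{Step 1: the algebra.} Let $\mathcal B$ consist of the functions on $\Omega$ that have a representation
\begin{equation}
F=\sum_{j=1}^\infty F_j,\qquad F_j\in\mathcal P_{n_j},\qquad \sum_{j=1}^\infty\e^{rn_j}\|F_j\|_\Omega<\infty .
\label{series}
\end{equation}
Let $\|F\|$ be the infimum of the last sum over all representations. This norm dominates $\|\cdot\|_\Omega$ and is submultiplicative. Absolutely convergent series converge in it, because their representations can be concatenated. Thus $\mathcal B$ is a Banach algebra with a unit, and the polynomials in readings are dense in it.

The terms of~\eqref{series} with $n_j>n$ contribute $O(\e^{-rn})$ in the supremum norm. The sum of the remaining terms is approximated arbitrarily well by finitely many of them. Hence
\begin{equation}
\inf_{\tilde F\in\mathcal P_n}\|F-\tilde F\|_\Omega=O(\e^{-rn})\qquad\text{for every }F\in\mathcal B .
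\label{truncate}
\end{equation}
It is therefore enough to find a right inverse of $H$ with entries in $\mathcal B$.

Every character $\chi$ of $\mathcal B$ satisfies
\begin{equation}
|\chi(F)|\le\e^{rn}\|F\|_\Omega\qquad\text{for }F\in\mathcal P_n .
\label{character}
\end{equation}
Steps 2--4 show that there are $z\in\mathbb C^d$ and a \emph{real} $\tau_0\in[0,h]$ such that
\begin{equation}
V_K(z)\le r\qquad\text{and}\qquad \chi(M_\phi)=M_\phi(z,\tau_0)\quad\text{for all }\phi ,
\label{claim}
\end{equation}
where $\chi$ is applied entrywise.

\emph{Step 2: the delay stays real.} By~\eqref{reading} and~\eqref{character}, the map $\phi\mapsto\chi(M_\phi)$ is bounded by a multiple of the norm of $\phi$ in $C^\nu[0,h]$. It is thus a matrix distribution of order at most $\nu$, supported in $[0,h]$. If $\phi$ and $\tilde\phi$ have disjoint supports, the product of any entry of $M_\phi$ with any entry of $M_{\tilde\phi}$ vanishes on $\Omega$. Since $\chi$ is multiplicative, the support of the distribution contains at most one point. Hence
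\begin{equation}
\chi(M_\phi)=\bigl[N_\chi(-\partial)\phi\bigr](\tau_0)
\label{point}
\end{equation}
for some $\tau_0\in[0,h]$ and some complex matrix polynomial $N_\chi$ of degree at most $\nu$.

\emph{Step 3: the case $N_\chi\ne0$.} Let $\phi_l(t)=(\tau_0-t)^l/l!$ for $0\le l\le\nu$. For any $N(s)=\sum_jN_js^j$,
\begin{equation}
\bigl[N(-\partial)\phi_l\bigr](\tau)=\sum_{j=0}^lN_j\frac{(\tau_0-\tau)^{l-j}}{(l-j)!},
\label{triangular}
\end{equation}
which equals $N_l$ at $\tau=\tau_0$. Let $F$ be a polynomial of degree $n$ in the entries of the coefficients $N_0,\dots,N_\nu$. Put
\[
\beta=\max_{\theta\in K}|F(N_\theta)|,\qquad \tilde F=F(M_{\phi_0},\dots,M_{\phi_\nu})\in\mathcal P_n .
\]
Then $\chi(\tilde F)=F(N_\chi)$ and $\tilde F(\theta,\tau_0)=F(N_\theta)$. Given $\delta>0$, compactness of $K$ provides an open interval $\mathcal U\ni\tau_0$ such that $|\tilde F|\le\beta+\delta$ on $K\times\mathcal U$.

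Since $N_\chi\neq0$, there are a function $\phi$ supported in $\mathcal U$ and an entry $w$ of $M_\phi$ with $\chi(w)\neq0$. The reading $w$ vanishes for $\tau\notin\mathcal U$. It therefore localizes the delay at the cost of a single degree. Applying~\eqref{character} to $w\tilde F^j$, we get
\[
|\chi(w)|\,|F(N_\chi)|^j\le\e^{r(jn+1)}\,\|w\|_\Omega\,(\beta+\delta)^j .
\]
Take $j$th roots, let $j\to\infty$, and then let $\delta\to0$. The result is
\begin{equation}
|F(N_\chi)|\le\e^{rn}\max_{\theta\in K}|F(N_\theta)| .
\label{hull}
\end{equation}
In particular, every linear form that vanishes on all $N_\theta$ vanishes on $N_\chi$. Hence $N_\chi=N_z$ for some $z\in\mathbb C^d$. The linear map $\theta\mapsto N_\theta$ is injective, so every polynomial in $\theta$ can be written as a polynomial of the same degree in $N_\theta$. Thus~\eqref{hull} gives $V_K(z)\le r$, and~\eqref{claim} holds.

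\emph{Step 4: the case $N_\chi=0$.} By the density of polynomials, at most one character annihilates all readings. Suppose that it exists, and call it $\chi_0$. To prove~\eqref{claim} with $z=0$, we must show that $V_K(0)\le r$.

Assume the contrary. Then $0\notin K$, and some polynomial satisfies $|F(z)|>\e^{r\deg F}\|F\|_K$ at $z=0$, hence also near $z=0$. By Step 3, the parameters $z$ of all other characters are bounded away from zero, and so are their polynomials $N_z$. Consider the finitely many readings~\eqref{triangular} with $\tau_0$ replaced by zero. They are obtained from the coefficients of $N$ by a triangular transformation whose inverse is bounded for $\tau\in[0,h]$. The vector of their values is therefore bounded away from zero on all characters other than $\chi_0$, and it is zero at $\chi_0$. So $\chi_0$ is isolated.

Shilov's theorem gives $E\in\mathcal B$ with $\chi_0(E)=1$ and $\chi(E)=0$ for all $\chi\ne\chi_0$. Evaluation at a point of $\Omega$ is a character, and it differs from $\chi_0$ because $0\notin K$. Thus $E$ vanishes on $\Omega$, which means that $E=0$ in $\mathcal B$. This contradicts $\chi_0(E)=1$ and completes the proof of~\eqref{claim}.

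\emph{Step 5: the right inverse.} By~\eqref{claim} and the hypothesis of the lemma, $\chi(H)=H(z,\tau_0)$ has independent rows for every character. No character therefore annihilates all the maximal minors $\Delta_i$ of $H$. By Gelfand's theorem, $\sum_i b_i\Delta_i=1$ for some $b_i\in\mathcal B$. Let $R^{(i)}$ be the adjugate of the $i$th square submatrix, padded with zero rows so that $HR^{(i)}=\Delta_iI$. Then $R=\sum_ib_iR^{(i)}$ has entries in $\mathcal B$ and satisfies $HR=I$. Approximating these entries by~\eqref{truncate} gives~\eqref{approx}. \qed

\end{document}
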